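# The price of combining many estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of $k$ estimators of the same quantity is observed on $n$ independent replicates, with jointly symmetric errors. We determine the smallest factor by which a data-driven procedure must exceed the quadratic risk of an oracle combination. For the best single estimator this factor is asymptotically $k^{2/n}$, and for the best average of $q\le n/\log^3n$ estimators it is $\binom kq^{2/n}$. Any subexponential number of estimators can therefore be combined at no first-order cost, with no condition on their dependence and no moment assumption beyond a finite oracle risk. The factor is attained by an explicit estimator based on exponential weights and normal scores, and cannot be improved even in Gaussian models. For the best average of all $k<n$ estimators, the factor is $(1-k/n)^{-2}$ and is attained by the usual plug-in average.

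## 1. Introduction

Suppose that several estimators $\mathbf T=(T_1,\dots,T_k)^\top$ of a real parameter $\theta$ are available and that we do not know which of them are accurate. Lavancier and Rochet [12] combine them as $\lambda^\top\mathbf T$, with $\lambda$ in a subset $\Lambda$ of
$$\Lambda_{\max}=\{\lambda\in\mathbb R^k:\lambda^\top\mathbf 1=1\}.$$
The best fixed combination, called the oracle, depends on the mean squared error matrix $\Sigma$ of $\mathbf T$, which they replace by an estimate $\hat\Sigma$. For fixed $k$ and convex $\Lambda$, they show that the oracle is matched asymptotically if $\hat\Sigma\Sigma^{-1}\to I$ in probability. Their error bound contains a factor with expectation $k$, which they interpret as the cost of using many estimators, and they suggest selecting a few estimators before averaging. They also observe that averaging the mean and the median works for Cauchy data, although $\Sigma$ does not exist. This raises a question: if no accurate estimate of $\Sigma$ is assumed, how much does a large collection really cost?

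The known answers rely on a model or on regularity conditions. For $n$ Gaussian replicates and $\Lambda=\Lambda_{\max}$, estimating $\Sigma$ multiplies the risk by $(n-2)/(n-k-1)$, see [7, 10]. Guerre and Wang [6] study a growing number of independent estimators under eighth moment conditions. In the equivalent language of control variates, Portier and Segers [16] let $k$ grow under a leverage condition. Leluc, Portier and Segers [13] compete with the best combination of $q$ terms, assuming sub-Gaussian residuals, bounded controls and a restricted eigenvalue condition. Their remainder is negligible when $q\log k=o(\sqrt n)$. For randomized experiments, Wager et al. [19] obtain efficiency from any risk-consistent regression adjustment. These high-dimensional results do not need symmetry, but they concern situations in which a good combination can be learned.

The purpose of this paper is to compute the exact cost when the errors are only assumed to be symmetric, including situations in which no good combination can be learned. Symmetry holds in the Gaussian common mean model and for the usual estimators of a centre of symmetry. It also holds by design in randomized experiments with a constant effect. The minimax ratio to the oracle risk, defined in Section 2.1, is asymptotically as follows.

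| Oracle | Price |
|---|---|
| best single estimator | $k^{2/n}$ |
| best average of $q\le n/\log^3 n$ estimators | $\binom kq^{2/n}$ |
| best convex or affine average of all $k<n$ estimators | $(1-k/n)^{-2}$ |

Our main contribution is the upper bound in the first two lines. It turns the telescoping identity for exponential weights [1] into a lower bound on the slope of an estimating equation. The argument is a sequential relative of the Chernoff–Savage inequality for normal scores [2], and it is modelled on Gromov's proof of the isoperimetric inequality by the Knothe map [11, 15]. The matching lower bound applies the soft covering lemma [8, 20] to a sparse superposition code [9]. The same capacity threshold governs recovery in sparse regression [17].

Section 2 describes the framework and the estimators. The results are stated and discussed in Section 3, and Section 4 gives two applications. All proofs are in the Appendix.

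## 2. The combination procedure

### 2.1. The price of a constraint set

We observe independent and identically distributed vectors $X_1,\dots,X_n\in\mathbb R^k$, each containing one replicate of the $k$ estimators, and we set $\mathbf T=n^{-1}\sum_iX_i$. We assume that
$$X_1-\theta\mathbf 1\quad\text{and}\quad\theta\mathbf 1-X_1\quad\text{have the same law.}\tag{1}$$
For $\Lambda\subseteq\Lambda_{\max}$, the oracle risk is $\sigma_\Lambda^2/n$, where
$$\sigma_\Lambda^2=\inf_{\lambda\in\Lambda}\mathbb E(\lambda^\top X_1-\theta)^2 .$$
Individual coordinates may have infinite variance. Define
$$R_{n,M}(\Lambda)=\inf_{\hat\theta}\ \sup\ \mathbb E\min\Big\{M,\ \frac{n(\hat\theta-\theta)^2}{\sigma_\Lambda^2}\Big\}.$$
The infimum is over all estimators, possibly randomized. The supremum is over all $\theta$ and all laws satisfying (1) with $0<\sigma_\Lambda<\infty$. Both $k$ and $\Lambda$ may depend on $n$. We say that $\Lambda$ has *price* $\pi\in[0,\infty]$ if
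$$\lim_{M\to\infty}\liminf_{n\to\infty}R_{n,M}(\Lambda)=\lim_{M\to\infty}\limsup_{n\to\infty}R_{n,M}(\Lambda)=\pi .$$
The truncation at $M$ is the usual one in asymptotic minimax theory. Remark 3.4 shows that neither the truncation nor assumption (1) can simply be dropped.

### 2.2. Averaging over a convex set

The averaging estimator of [12], with $\hat\Sigma$ proportional to the empirical covariance matrix, is
$$\hat\theta_\Lambda=\hat\lambda^\top\mathbf T,\qquad\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{i=1}^n(\lambda^\top X_i-\lambda^\top\mathbf T)^2.\tag{2}$$
A minimizer exists if $\Lambda$ is compact or is an affine subspace.

### 2.3. Combining a large collection

Let $\Lambda_q$ be the set of $\lambda\in\Lambda_{\max}$ with at most $q$ non-zero entries, so that $q=1$ is estimator selection. Number the subsets of size $q$ of $\{1,\dots,k\}$ from $1$ to $K=\binom kq$. Put $p=\lceil n/\sqrt{\log n}\rceil$ and, for $n$ large, split the replicates into five blocks of sizes $p$, $1$, $p$, $p$ and $m=n-3p-1$. Note that $m\sim n$.

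**Step 1: averaging within each subset.** Using the first block only, compute the weights $\hat\lambda_j$ in (2) over the elements of $\Lambda_{\max}$ supported by the $j$-th subset. If there are several solutions, take the one of smallest norm. Replace every remaining replicate $X$ by the vector $(\hat\lambda_j^\top X)_{j\le K}$. The four remaining blocks become
$$Y^0,\qquad Y'_1,\dots,Y'_p,\qquad Y''_1,\dots,Y''_p,\qquad Y_1,\dots,Y_m .$$

**Step 2: a preliminary interval.** For a non-empty $S\subseteq\{1,\dots,K\}$, let $\hat\nu_S$ be the empirical distribution of the numbers $Y''_{ij}$, $i\le p$, $j\in S$. With $\delta=n^{-9/20}$, its approximate centres of symmetry, in the spirit of [18], form the set
$$C_S=\big\{u:\ |\hat\nu_S(-\infty,u-x]-\hat\nu_S[u+x,\infty)|\le2\delta\ \text{ for all }x\in\mathbb R\big\}.$$
This is a bounded, possibly empty interval, because the difference increases from $-1$ to $1$ with $u$.

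Let $z\in\mathbb R$. For integers $0\le b\le i<p$, rank the coordinates $j$ in increasing order of the $(b+1)$-th largest of $|Y'_{1j}-z|,\dots,|Y'_{ij}-z|$. This quantity is taken to be $0$ if $b=i$, and ties are broken by index. Let $\mathcal S(z)$ be the family of initial segments of these rankings whose size is $K$ or a power of two, and put
$$C(z)=\bigcap_{S\in\mathcal S(z)}C_S .$$

Now run a bisection on the list of the $K$ coordinates of $Y^0$. Let $z$ be the lower median of the current list. Stop if $C(z)$ is empty or contains $z$. Otherwise, keep the points lying strictly on the same side of $z$ as $C(z)$, and repeat until the list is empty. Let $I=[z_0-\ell,z_0+\ell]$ be the closure of the intersection of all the sets $C(z)$ computed, or $\{0\}$ if this intersection is empty.

**Step 3: normal scores.** If $\ell=0$, set $\tilde\theta=z_0$. Otherwise put
$$h=n^{1/8}\ell,\qquad a=n^{1/4}\ell,$$
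and draw $z_1,\dots,z_m$ independently and uniformly in $[z_0-h,z_0+h]$. For each coordinate $j\le K$ and each scale $s\in\{a,2a,\dots,na\}$, define
$$g_{i,j,s}(t)=\frac as\exp\Big(-\frac{(t-Y_{ij})^2}{2s^2}\Big),\qquad w_{i,j,s}\propto\prod_{l<i}\big(n^{-3}+g_{l,j,s}(z_l)\big),$$
where the weights are normalized by $\sum_{j,s}w_{i,j,s}=1$. With $\Phi$ the standard normal distribution function, the score of the $i$-th replicate is
$$\psi_i(t)=\Phi^{-1}\bigg(\frac1{2n}+\Big(1-\frac1n\Big)\sum_{j,s}w_{i,j,s}\,\Phi\Big(\frac{t-Y_{ij}}s\Big)\bigg).\tag{3}$$
The function $\Psi=\sum_{i\le m}\psi_i$ is strictly increasing. The final estimator $\tilde\theta$ is the point of $I$ that minimizes $|\Psi|$.

## 3. Theoretical results

### 3.1. Selection and sparse averaging

In this subsection $1\le q\le\min(k,n/\log^3n)$ and $K=\binom kq$. The $o(1)$ terms depend on the sequences $k$ and $q$, but not on the law of the data or on $\sigma$.

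**Theorem 3.1.** *Assume that $\log K=O(n)$. For every law satisfying (1) and every $\sigma\in(0,\infty)$ with $\sigma\ge\sigma_{\Lambda_q}$, there is an event $A$ of probability $1-o(1)$ such that*
$$\mathbb E\big[(\tilde\theta-\theta)^2\,1_A\big]\le(1+o(1))\,K^{2/n}\,\frac{\sigma^2}n .$$

**Theorem 3.2.** *If $n^{-1}\log K\to\gamma\in[0,\infty]$, the price of $\Lambda_q$ is $e^{2\gamma}$. The price is the same if the weights are required to be non-negative, or if the supremum in $R_{n,M}$ is restricted to Gaussian laws.*

These results call for several comments.

- The oracle can be matched uniformly if and only if $\log K=o(n)$. In particular, one can do asymptotically as well as the best of $e^{o(n)}$ estimators, even if all the others have infinite variance.

- Selecting the estimator with the smallest empirical variance does not achieve this, even for $k=2$. If $\theta=0$ and the coordinates of $X_1$ are independent random signs, the empirical variances are $1-T_j^2$. The rule therefore picks the estimator with the *largest* error. For fixed $k$, its risk ratio tends to $\mathbb E\max_{j\le k}G_j^2$, with $G_j$ independent standard normal variables. This is $1+2/\pi$ for $k=2$ and grows like $2\log k$.

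- The constant has a heuristic geometric reading. A union of $K$ balls in $\mathbb R^n$ has at most the volume of one ball whose radius is $K^{1/n}$ times larger. The theorems say that not knowing which of $K$ error vectors is short costs as much as this dilation.

- The estimator $\tilde\theta$ is randomized and is not a weighted average of the $T_j$. Its tuning constants were chosen to keep the proof short, and we make no claim about its behaviour in small samples.

### 3.2. Convex constraint sets

When all the estimators may receive a weight, the plug-in average is already optimal.

**Theorem 3.3.** *Assume (1). Let $\Lambda\subseteq\Lambda_{\max}$ be a non-empty compact convex set or an affine subspace, and let $0<x<n-k$. There is an event $A$ with $\mathbb P(A)\ge1-2k/x^2$ such that*
$$\mathbb E\big[(\hat\theta_\Lambda-\theta)^2\,1_A\big]\le\Big(1-\frac{k+x}n\Big)^{-2}\,\frac{\sigma_\Lambda^2}n.\tag{4}$$
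*If $k/n\to\gamma$, both $\Lambda_{\max}$ and the simplex have price $(1-\gamma)^{-2}$ for $\gamma<1$, and infinite price for $\gamma\ge1$.*

Thus, under (1), the condition $\hat\Sigma\Sigma^{-1}\to I$ is not needed for (2) to match the oracle risk: $k=o(n)$ suffices. For $0<\gamma<1$, the price of $\Lambda_{\max}$ is the square of the Gaussian factor recalled in the introduction. In Theorem 3.2, by contrast, Gaussian laws are already least favourable. We do not determine the price of $\Lambda_q$ in the intermediate range $n/\log^3n<q<k$.

**Remark 3.4.** Let $k=2$, and add an independent noise $\eta G\mathbf 1$ to each vector below, with $G$ standard normal and $\eta\to0$. In all cases $\sigma_{\Lambda_1}=\eta$.

For a random sign $\varepsilon$, the vectors $(0,\varepsilon)$ and $(1+\varepsilon,1)$ satisfy (1) with $\theta=0$ and $\theta=1$ respectively. Both produce $n$ copies of $(0,1)$ with probability $2^{-n}$. Hence the untruncated minimax ratio is infinite for every $n$.

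Next, let $X_1=(0,1)$ with probability $1-\eta$, and otherwise let $X_1=(0,1-1/\eta)$ in one model and $X_1=(1/\eta,1)$ in another. Both coordinates are unbiased for $0$ in the first model and for $1$ in the second, while the laws of the two samples are within $n\eta$ in total variation. Hence the price is infinite if (1) is weakened to unbiasedness.

## 4. Applications

### 4.1. Estimating a centre of symmetry

Split a sample from a distribution symmetric about $\theta$ into $n$ batches of equal size. Let $X_i$ contain the values of $k$ odd, translation equivariant estimators on the $i$-th batch. Then (1) holds. Means, medians, trimmed means and midranges may all be included, and Theorem 3.1 allows any subexponential number of such estimators without loss. The oracle here combines the batch averages, not the estimators recomputed on the whole sample.

For the mean and the median, (4) with $x=\sqrt n$ shows that the plug-in average matches this oracle uniformly over all symmetric distributions for which the oracle risk is finite. The Cauchy distribution with batches of size five is one of them. This is a batch version of the robustness observed numerically in [12].

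### 4.2. Estimating a treatment effect

Consider responses $y_i=\theta\varepsilon_i+u_i$, where the assignments $\varepsilon_i$ are independent fair signs. Covariates $x_i\in\mathbb R^{k-1}$ are also recorded. The pairs $(u_i,x_i)$ are independent and identically distributed, independent of the assignments, and otherwise arbitrary. Then
$$X_i=\varepsilon_i\,(y_i,\ y_i-x_{i1},\ \dots,\ y_i-x_{i,k-1})^\top$$
satisfies (1) by randomization alone.

If the covariates are the predictions of competing models, $\Lambda_1$ corresponds to adjusting by the best model. In general, $\Lambda_q$ contains every linear adjustment by $q-1$ covariates. Theorem 3.1 applies without a linear model, an eigenvalue condition or a tail assumption.

Conversely, every law satisfying (1) arises in this way. Given $X_i$, draw an independent sign $\varepsilon_i$ and set $y_i=\varepsilon_iX_{i1}$ and $x_{ij}=\varepsilon_i(X_{i1}-X_{i,j+1})$. The prices of Section 3 are therefore exact for this problem too.

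## 5. Appendix

Throughout, $G$ denotes a standard normal variable and $\varphi$ its density. We use three classical facts.

- *Azuma–Hoeffding inequality* (see [1]). If $Q_1,\dots,Q_p\in[0,1]$ are adapted, then $\sum_i(Q_i-\mathbb E[Q_i\mid\text{past}])\ge px$ with probability at most $e^{-2px^2}$.
- *Dvoretzky–Kiefer–Wolfowitz inequality* [14]. The uniform distance between a distribution function and its empirical version from $p$ observations exceeds $x$ with probability at most $2e^{-2px^2}$.
- *Minimaxity of the Gaussian mean.* From an observation with law $\mathcal N(\theta\mathbf 1,vI_n)$, the minimax risk for the loss $\min\{M,n(\hat\theta-\theta)^2\}$ is $\mathbb E\min\{M,vG^2\}$. It is the limit of the Bayes risks for centred Gaussian priors whose variance tends to infinity.

### Proof of Theorem 3.1

Let $j^*$ be a subset on which the infimum defining $\sigma_{\Lambda_q}^2$ is at most $\sigma^2$. We take $n$ large and treat the three steps in turn. The first lemma uses a leave-one-out argument in the manner of [4].

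**Lemma 5.1.** *There is a set $B\subseteq\mathbb R^k$, symmetric about $\theta\mathbf 1$ and depending on the data only through the first block, such that any replicate $X$ outside this block satisfies*
$$\mathbb P(X\notin B)\le\frac2{\log^2n},\qquad\mathbb E\big[(\hat\lambda_{j^*}^\top X-\theta)^2\,1_{X\in B}\big]\le(1+o(1))\sigma^2 .$$

*Proof.* Suppose that the subset is $\{1,\dots,q\}$. Step 1 is then a least squares regression of $x_1$ on the $q$ regressors $1,x_1-x_2,\dots,x_1-x_q$. Its prediction error at $x$ is $\hat\lambda_{j^*}^\top x-\hat t$, where $\hat t$ is the fitted intercept.

Add $X$ as a $(p+1)$-th observation, and let $e$ and $H(X)$ be its residual and its leverage in the enlarged regression. As a function of the last response, $e$ is affine with slope $1-H(X)$, and it vanishes when this response equals its prediction from the first block. Hence, whatever the rank of the design,
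$$e=(1-H(X))(\hat\lambda_{j^*}^\top X-\hat t).$$
The leverages sum to at most $q$, and the expected residual sum of squares is at most $(p+1)\sigma^2$. By exchangeability, $\mathbb EH(X)\le q/p$ and $\mathbb Ee^2\le\sigma^2$.

Put $\eta=1/\sqrt{\log n}$ and $B=\{x:H(x)\le\eta,\ H(2\theta\mathbf 1-x)\le\eta\}$. By (1) and Markov's inequality, $\mathbb P(X\notin B)\le2q/(p\eta)\le2/\log^2n$. The average of $(y-\hat t)^2$ and $(2\theta-y-\hat t)^2$ is at least $(y-\theta)^2$. The symmetry of $X$ and $B$ therefore gives
$$\mathbb E\big[(\hat\lambda_{j^*}^\top X-\theta)^21_{X\in B}\big]\le\mathbb E\big[(\hat\lambda_{j^*}^\top X-\hat t)^21_{X\in B}\big]\le(1-\eta)^{-2}\sigma^2.\qquad\square$$

**Lemma 5.2.** *With probability $1-o(1)$, we have $\theta\in I$ and $\ell\le n^{-1/3}\sigma$.*

*Proof.* Put $\tau=\sigma\log n$. By Lemma 5.1 and Markov's inequality, with probability $1-o(1)$,
$$|Y^0_{j^*}-\theta|\le\tau,\qquad|Y'_{ij^*}-\theta|\le\tau\ \text{ for at least half of the }i\le p.\tag{5}$$
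Let $\nu_j$ be the law of $Y'_{1j}$ given the first block, and let $\nu_S=|S|^{-1}\sum_{j\in S}\nu_j$. These laws are symmetric about $\theta$.

Consider the ideal bisection, which always keeps the side containing $\theta$ and stops early only if $z=\theta$. The set $\mathcal Z$ of points it visits depends only on the first two blocks, and $|\mathcal Z|\le1+\log_2K=O(n)$. A point is discarded only when the current $z$ lies between it and $\theta$, endpoints included. So under (5), some point of $\mathcal Z$ is within $\tau$ of $\theta$.

*A concentrated mixture.* Fix $z\in\mathcal Z$, and put
$$s=|z-\theta|+\tau,\qquad\omega=4K^{2/p}=n^{o(1)}.$$
Let $N_{ij}$ count the $l\le i$ for which $|Y'_{lj}-z|>s$. For $0\le i<p$, let $v_{ij}\propto\omega^{-N_{ij}}$ be probability weights in $j$, and set
$$Q_{i+1}=\sum_jv_{ij}\,1\{|Y'_{i+1,j}-z|\le s\}.$$
The following product telescopes, and under (5),
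$$\prod_{i=1}^p\big(1+(\omega-1)Q_i\big)=\frac1K\sum_j\omega^{p-N_{pj}}\ge\frac{\omega^{p/2}}K=2^p .$$
By the arithmetic–geometric mean inequality, $p^{-1}\sum_iQ_i\ge1/\omega$. Apply the Azuma–Hoeffding inequality conditionally on the first two blocks. Outside an event of probability $e^{-p/(2\omega^2)}$, (5) then implies that for some $i$,
$$\sum_jv_{ij}\,\nu_j[z-s,z+s]\ge\frac1{2\omega}.$$

Since $v_{ij}$ decreases with $N_{ij}$, it is a mixture of the uniform distributions on the non-empty sets $\{j:N_{ij}\le b\}$, $0\le b\le i$. Each such set is an initial segment of the ranking indexed by $(b,i)$. It is therefore contained in a member of $\mathcal S(z)$ at most twice as large. Hence
$$\nu_S[z-s,z+s]\ge\frac1{4\omega}\quad\text{for some }S\in\mathcal S(z).\tag{6}$$
By a union bound, (6) holds for all $z\in\mathcal Z$ with probability $1-o(1)$.

*Its centres of symmetry.* Condition on the first three blocks. Let $\Delta_S$ be the uniform distance between the distribution functions of $\hat\nu_S$ and $\nu_S$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\exp(p\Delta_{\{j\}}^2)\le3$. Since $\Delta_S\le|S|^{-1}\sum_{j\in S}\Delta_{\{j\}}$, Jensen's inequality gives the same bound for $\Delta_S$. Thus $\mathbb P(\Delta_S>\delta)\le3e^{-p\delta^2}$. The families $\mathcal S(z)$, $z\in\mathcal Z$, contain $O(n^4)$ sets in total. With probability $1-o(1)$, all these sets satisfy $\Delta_S\le\delta$, and hence $\theta\in C_S$.

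Take $S$ as in (6), and $u\in C_S$ with $u\ne\theta$. By symmetry of $\nu_S$,
$$|\nu_S(-\infty,u-x]-\nu_S(-\infty,2\theta-u-x]|\le4\delta\quad\text{for all }x.$$
So every interval $(y,y+2|u-\theta|]$ has mass at most $4\delta$. Covering $[z-s,z+s]$ by such intervals gives
$$\frac1{4\omega}\le4\delta\Big(1+\frac s{|u-\theta|}\Big).$$
For large $n$ it follows that $|u-\theta|\le\kappa s$, where $\kappa=32\omega\delta=n^{-9/20+o(1)}$. We have shown that for every $z\in\mathcal Z$,
$$\theta\in C(z)\subseteq\{u:|u-\theta|\le\kappa(|z-\theta|+\tau)\}.\tag{7}$$

*The bisection.* By (7), the actual bisection follows the ideal one until it stops. If it stops at a point $z\in C(z)$, then (7) gives $|z-\theta|\le\tau$. Otherwise it visits all of $\mathcal Z$. In both cases it visits a point within $\tau$ of $\theta$. Therefore $\theta\in I$ and $\ell\le2\kappa\tau\le n^{-1/3}\sigma$. $\square$

Relabel the replicates of the last block as $X_1,\dots,X_m$. Let $A$ be the event that the conclusion of Lemma 5.2 holds and that at most $m/\log^{3/2}n$ of these replicates lie outside $B$. Put
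$$\rho^2=\frac1m\sum_{i=1}^m(Y_{ij^*}-\theta)^2\,1_{X_i\in B}.$$
By the two lemmas, $\mathbb P(A)=1-o(1)$ and $\mathbb E\rho^2\le(1+o(1))\sigma^2$. On $A\cap\{\ell=0\}$ we have $\tilde\theta=\theta$, so from now on we assume $\ell>0$. Set
$$V=\frac1m\sum_{i=1}^m\psi_i(\theta)^2 .$$
The next lemma is deterministic and produces the constant.

**Lemma 5.3.** *On $A$, if $\rho+2h\le na$, then for all $t\in I$,*
$$\Psi'(t)\ge(1-o(1))\,\frac{m\,e^{(V-1)/2}}{K^{1/n}(\rho+2a)} .$$

*Proof.* Put $g_i=\sum_{j,s}w_{i,j,s}\,g_{i,j,s}$. Differentiating (3) gives
$$a\,\psi_i'=(1-1/n)\,g_i\,e^{\psi_i^2/2}.\tag{8}$$
We need three bounds.

(i) We have $e^{\psi_i^2/2}\le n$, because $1/(2n)\le\Phi(-|\psi_i|)\le\frac12e^{-\psi_i^2/2}$.

(ii) We have $a\psi_i'\le1$. Indeed, $\varphi\circ\Phi^{-1}$ is concave and non-negative, and all scales are at least $a$, so
$$\varphi(\psi_i(t))\ge\Big(1-\frac1n\Big)\sum_{j,s}w_{i,j,s}\,\varphi\Big(\frac{t-Y_{ij}}s\Big)\ge a\,\varphi(\psi_i(t))\,\psi_i'(t).$$

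(iii) We have $a|g_i'|\le\sqrt{6\log n}\,(n^{-3}+g_i)$. Indeed, $a|g_{i,j,s}'|\le|u|\,g_{i,j,s}$ with $u=(t-Y_{ij})/s$. When $|u|>\sqrt{6\log n}$, the right side is at most $|u|e^{-u^2/2}\le n^{-3}\sqrt{6\log n}$.

Consequently $\psi_i^2/2$ and $\log(n^{-3}+g_i)$ are Lipschitz with constant $\sqrt{6\log n}/a$. For $t\in I$, both $|t-\theta|$ and $|t-z_i|$ are at most $2h=2n^{-1/8}a$. The arithmetic–geometric mean inequality then gives
$$\frac1m\sum_i\big(n^{-3}+g_i(t)\big)e^{\psi_i(t)^2/2}\ge(1-o(1))\,e^{V/2}\prod_i\big(n^{-3}+g_i(z_i)\big)^{1/m}.\tag{9}$$
By the definition of the weights, the product telescopes:
$$\prod_i\big(n^{-3}+g_i(z_i)\big)=\frac1{nK}\sum_{j,s}\prod_i\big(n^{-3}+g_{i,j,s}(z_i)\big).$$

Let $s^*$ be the smallest multiple of $a$ that is at least $\rho+2h$. Then $s^*\le\min(na,\rho+2a)$. Since $|z_i-\theta|\le2h$, the triangle inequality gives $\sum_{i:X_i\in B}(z_i-Y_{ij^*})^2\le m(s^*)^2$. Keep only the term $(j^*,s^*)$ of the sum, and bound its factors below by $n^{-3}$ when $X_i\notin B$. This yields
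$$\prod_i\big(n^{-3}+g_i(z_i)\big)^{1/m}\ge(nK)^{-1/m}\,e^{-3/\sqrt{\log n}}\,\frac a{s^*}\,e^{-1/2}.$$
Since $\log K=O(n)$ and $m\sim n$, we have $(nK)^{1/m}\sim K^{1/n}=O(1)$. Hence the left side of (9) is at least
$$(1-o(1))\,K^{-1/n}\,\frac a{s^*}\,e^{(V-1)/2},$$
which is bounded below by a constant multiple of $1/n$. By (i), the terms $n^{-3}$ contribute at most $n^{-2}$ to the left side of (9), so they can be absorbed in the $o(1)$. The lemma now follows from (8). $\square$

It remains to bound $\Psi(\theta)$. As in [3], we condition on the replicates up to sign. By (1), after enlarging the probability space, we may write $X_i=\theta\mathbf 1+\varepsilon_i\xi_i$, where the $\varepsilon_i$ are independent fair signs, independent of the $\xi_i$ and of the other blocks. Let $\mathcal F$ be generated by the first four blocks and $\xi_1,\dots,\xi_m$. Since $B$ is symmetric, $A$, $\rho$ and $I$ are $\mathcal F$-measurable.

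**Lemma 5.4.** *On $A$, we have $\mathbb E[\Psi(\theta)^2e^{1-V}\mid\mathcal F]\le(1+o(1))\,m$.*

*Proof.* All expectations are conditional on $\mathcal F$. Put $\zeta_i=\varepsilon_i(z_i-\theta)$. The pairs $(\varepsilon_i,\zeta_i)$ are independent, and
$$(z_i-Y_{ij})^2=(\zeta_i-\hat\lambda_j^\top\xi_i)^2 .$$
So the weights $w_{i,j,s}$ are functions of $\zeta_1,\dots,\zeta_{i-1}$. For fixed weights, changing the sign $\varepsilon_i$ replaces the argument of $\Phi^{-1}$ in $\psi_i(\theta)$ by one minus itself. Hence $\psi_i(\theta)=\varepsilon_id_i$, where $d_i$ is a function of $\zeta_1,\dots,\zeta_{i-1}$. In particular, $V=m^{-1}\sum_id_i^2$ is a function of the $\zeta_i$.

Let $\mu_i=\mathbb E[\varepsilon_i\mid\zeta_i]$. Since $|z_0-\theta|\le\ell$, the density of $\zeta_i$ given either value of $\varepsilon_i$ equals $1/(2h)$ on $[-(h-\ell),h-\ell]$. Thus $\mu_i$ vanishes on this interval, and
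$$\mathbb E\mu_i=0,\qquad\mathbb E\mu_i^2\le\ell/h=n^{-1/8}.$$
Write $\Psi(\theta)=S_1+S_2$, where $S_1=\sum_id_i(\varepsilon_i-\mu_i)$ and $S_2=\sum_id_i\mu_i$. Given all the $\zeta_i$, the terms of $S_1$ are independent and centred, with variances at most $d_i^2$. Since $ve^{1-v}\le1$,
$$\mathbb E[S_1^2e^{1-V}]\le m\,\mathbb E[Ve^{1-V}]\le m .$$
The terms of $S_2$ are martingale differences, and $d_i^2\le2\log n$ by (i). Hence
$$\mathbb E[S_2^2e^{1-V}]\le2e\,m\,n^{-1/8}\log n=o(m).$$
Minkowski's inequality completes the proof. $\square$

We can now conclude. On $A$, the value $\Psi(\tilde\theta)$ lies between $0$ and $\Psi(\theta)$, so $|\tilde\theta-\theta|\le|\Psi(\theta)|/\inf_I\Psi'$. If $\rho+2h\le na$, Lemmas 5.3 and 5.4 give
$$\mathbb E[(\tilde\theta-\theta)^2\mid\mathcal F]\le(1+o(1))\,K^{2/n}\,\frac{(\rho+2a)^2}m .$$
If $\rho+2h>na$, the same bound holds because $|\tilde\theta-\theta|\le2\ell\le a\le\rho/(n-1)$. Finally, $a\le n^{-1/12}\sigma$ on $A$, $\mathbb E\rho^2\le(1+o(1))\sigma^2$ and $m\sim n$. Taking expectations proves the theorem. $\square$

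### Proof of Theorem 3.2

Theorem 3.1 gives the upper bound in all the cases considered. For $\gamma=0$, the lower bound follows from the model $X_1=(\theta+G)\mathbf 1$.

Otherwise, fix $\beta,\eta>0$ with $\beta+2\eta<\gamma$, and put $L=\lfloor k/q\rfloor$. Since $K\le(2eL)^q$ and $q=o(n)$, we have $L\ge e^{(\beta+2\eta)n/q}$ for large $n$. Let $v_l=e^{2\beta l/q}$ for $0\le l\le q$. Take independent vectors
$$Z\sim\mathcal N(0,I_n),\qquad U^{l,j}\sim\mathcal N\big(0,(v_l-v_{l-1})I_n\big),\quad1\le l\le q,\ 1\le j\le L.$$
For $J\in\{1,\dots,L\}^q$, put
$$Y=\theta\mathbf 1+Z+\sum_{l=1}^qU^{l,J_l}.$$
Form the $n\times k$ data matrix whose columns are the $qL$ vectors $Y-qU^{l,j}$, completed by copies of $Y$. For each $J$, its rows are independent and identically distributed Gaussian vectors with mean $\theta\mathbf 1$. Every combination of the columns with weights in $\Lambda_{\max}$ equals $\theta\mathbf 1+Z$ plus an independent centred term. This term vanishes for the uniform average of the columns $(l,J_l)$. Hence $\sigma_{\Lambda_q}=1$, also with non-negative weights.

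Now let $J$ be uniformly distributed, and let $U$ be the collection of all the $U^{l,j}$. We claim that the law of $(U,Y)$ is within $o(1)$ in total variation of the law under which $Y\sim\mathcal N(\theta\mathbf 1,e^{2\beta}I_n)$ is independent of $U$. The proof is the soft covering argument [8, 20], applied $q$ times.

Fix $l$ and write $U^j=U^{l,j}$. Let $W\sim\mathcal N(0,v_{l-1}I_n)$ and $W'\sim\mathcal N(0,v_lI_n)$ be independent of $(U,J)$, with densities $f_{l-1}$ and $f_l$. Put $R(u,y)=f_{l-1}(y-u)/f_l(y)$. The law of $((U^j)_j,W+U^{J_l})$ has density $L^{-1}\sum_jR(U^j,y)$ with respect to the law of $((U^j)_j,W')$. For fixed $y$, the variables $R(U^j,y)$ are independent with mean one, and $R1_{R\le t}$ has variance at most $t$. Splitting at the level $t$ bounds the total variation distance between these two laws by
$$\tfrac12\sqrt{t/L}+\mathbb P\big(R(U^1,W+U^1)>t\big).\tag{10}$$

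Take $t=e^{(\beta+\eta)n/q}$, so that the first term is at most $e^{-\eta n/(2q)}$. For the second term, write
$$\log R(U^1,W+U^1)=\frac{\beta n}q+\sum_{i=1}^n\frac12\Big(\frac{(W_i+U^1_i)^2}{v_l}-\frac{W_i^2}{v_{l-1}}\Big).$$
Factoring the difference of squares shows that each summand has the law of $rGG'$, where $G'$ is an independent copy of $G$ and $r^2=1-v_{l-1}/v_l\le\min(1,2\beta/q)$. For $0<u\le1/2$,
$$\mathbb Ee^{urGG'}=(1-u^2r^2)^{-1/2}\le e^{2\beta u^2/q}.$$
The second term of (10) is thus at most $\exp(-(u\eta-2\beta u^2)n/q)$. Choosing $u$ small, we see that (10) is at most $2e^{-cn/q}$ for some $c=c(\beta,\eta)>0$.

Starting from $W=Z$, replace $W+U^{l,J_l}$ by $W'$ successively for $l=1,\dots,q$. The total error is at most $2qe^{-cn/q}$. It does not depend on $\theta$, and it tends to zero because $n/q\ge\log^3n$. This proves the claim.

The data are a fixed function of $(U,Y)$, and the loss is bounded by $M$. Bounding the supremum over $J$ by the average and using the minimaxity of the Gaussian mean, we obtain
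$$\liminf_nR_{n,M}(\Lambda_q)\ge\mathbb E\min\{M,e^{2\beta}G^2\}.$$
Let $M\to\infty$ and then $\beta\uparrow\gamma$. $\square$

### Proof of Theorem 3.3

Write $X_i=\theta\mathbf 1+\varepsilon_i\xi_i$ as above, now for all $i\le n$. Let $\mathcal C\subseteq\mathbb R^n$ be the closure of the convex set $\{(\lambda^\top\xi_i)_{i\le n}:\lambda\in\Lambda\}$. Let $r_0$ be its point of smallest norm, and let $\Pi$ be the orthogonal projection onto the span of $\mathcal C-\mathcal C$. These objects depend only on the $\xi_i$. Moreover, $\Pi$ has rank less than $k$ and $\mathbb E\|r_0\|^2\le n\sigma_\Lambda^2$.

By (2), the pair $r=(\hat\lambda^\top\xi_i)_{i\le n}$, $t=\hat\theta_\Lambda-\theta$ minimizes $\|r-t\varepsilon\|^2$ over $\mathcal C\times\mathbb R$. Hence $nt=\langle\varepsilon,r\rangle$, and $r$ is the projection of $t\varepsilon$ onto $\mathcal C$. Since $r_0$ is the projection of $0$, convexity gives
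$$\|r-r_0\|^2\le\langle t\varepsilon,r-r_0\rangle\le|t|\,\|\Pi\varepsilon\|\,\|r-r_0\| .$$
Together with $nt=\langle\varepsilon,r_0\rangle+\langle\Pi\varepsilon,r-r_0\rangle$, this yields
$$|t|\,\big(n-\|\Pi\varepsilon\|^2\big)\le|\langle\varepsilon,r_0\rangle| .$$
Given the $\xi_i$, the variable $\|\Pi\varepsilon\|^2$ has mean at most $k$ and variance $2\sum_{i\ne j}\Pi_{ij}^2\le2k$. Take $A=\{\|\Pi\varepsilon\|^2\le k+x\}$. Chebyshev's inequality and the identity $\mathbb E\langle\varepsilon,r_0\rangle^2=\mathbb E\|r_0\|^2$ prove (4). The choice $x=n^{3/4}$ gives the upper bound on the price.

For the lower bound, fix $0\le\beta<\min(\gamma,1)$, or $\beta=0$ if $\gamma=0$. For $\lambda$ in the simplex and $D>0$, let
$$X_i=\begin{cases}(\theta-D\lambda^\top U_i)\mathbf 1+DU_i&\text{with probability }\beta,\\ (\theta+G_i)\mathbf 1&\text{with probability }1-\beta,\end{cases}$$
where $U_i\sim\mathcal N(0,I_k)$ and $G_i\sim\mathcal N(0,1)$. This law satisfies (1), and $\sigma_\Lambda^2=1-\beta$ for both constraint sets.

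Give $\lambda$ the uniform prior on the simplex and $\theta$ an independent centred Gaussian prior. Reveal the type of each replicate and the vectors $U_i$. The $N$ replicates of the first type then provide only the vector $\theta\mathbf 1/D-\Gamma\lambda$, where $\Gamma$ is a known $N\times k$ Gaussian matrix.

If $1\le N<k$, then $\Gamma$ almost surely maps $\mathbf 1^\perp$ onto $\mathbb R^N$, so $\Gamma\lambda$ has a density given $\Gamma$. Translation is continuous in $L^1$. Hence, for each $\theta$, the law of $\theta\mathbf 1/D-\Gamma\lambda$ converges in total variation to a law free of $\theta$ as $D\to\infty$. By dominated convergence, the Bayes risk tends to the one based on the other $n-N$ replicates alone. Letting the prior variance of $\theta$ tend to infinity, we get
$$R_{n,M}(\Lambda)\ge\mathbb E\Big[\min\Big\{M,\frac{nG^2}{(1-\beta)(n-N)}\Big\}\,1_{N<\min(k,n)}\Big],$$
where $N$ is binomial with parameters $(n,\beta)$ and is independent of $G$. The right side tends to $\mathbb E\min\{M,(1-\beta)^{-2}G^2\}$ as $n\to\infty$. Let $M\to\infty$ and then $\beta\to\min(\gamma,1)$. $\square$
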